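# An Unconditional Computational Threshold for Ultra-High Dimensional Variable Screening

Claude

*Autonomous unpublished manuscript*

Wang (2009) showed that forward regression (FR) can retain every relevant predictor when the dimension $d$ far exceeds the sample size $n$. We ask whether any method of comparable cost can do so with fewer observations. A competing method may read the predictors in any data-dependent order and compute anything between reads. Only its memory and its total number of reads are limited. For Gaussian linear models, we prove that such methods have a sharp threshold at $n=\log d/I_*$, where $I_*$ is the information available at the hardest step of a forward search. With independent predictors, FR attains the threshold for every coefficient profile. With correlated predictors, a branching variant attains it in the minimax sense. Best subset selection can succeed with a sample that is smaller by an arbitrarily large factor. This establishes a gap between statistical and computational feasibility in sparse regression, with its exact constant and without any unproved hypothesis.

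KEY WORDS: Best subset selection; Forward regression; Screening consistency; Statistical–computational gap; Time–space tradeoff.

## 1. INTRODUCTION

Variable screening exists for a computational reason. If $d_0$ of $d$ predictors are relevant, best subset selection examines about $d^{d_0}$ models. A screening method instead looks at each predictor a few times and keeps a short list. Sure independence screening (Fan and Lv 2008, SIS) looks once. Forward regression (FR) looks once per step, and Wang (2009) proved that it retains all relevant predictors even when $\log d$ grows like a power of $n$.

Much has since been learned about individual methods. Ing and Lai (2011), Kozbur (2017), and Zhang, Jiang, and Lan (2018) sharpened the guarantees for FR and its relatives. For independent Gaussian predictors and little noise, Fletcher and Rangan (2012) showed that about $2d_0\log d$ observations suffice for orthogonal matching pursuit, improving on Tropp and Gilbert (2007). Su (2018) located the first false selection of FR and of the LASSO. Exhaustive search is known to need fewer observations (Wainwright 2009; Jin, Kim, and Rao 2011).

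These results leave open whether a better fast method exists. Wang (2009) was careful not to exclude one, and the first simulation in that article makes the question concrete. At a theoretical $R^2$ of 60%, none of the twelve methods compared finds the true model in more than 2.5% of the runs. The data might be insufficient, or the methods might be inefficient, or every fast method might be bound to fail.

The third situation is widely believed to occur. The evidence comes from the geometry of the least squares problem (Gamarnik and Zadik 2022) and from the failure of low-degree polynomials (Bandeira et al. 2022). Other lower bounds assume an unproved complexity hypothesis (Zhang, Wainwright, and Jordan 2014), restrict the form of the updates (Chen, Luo, and Zhang 2016), or present the observations as a stream (Steinhardt and Duchi 2015; Raz 2016; Dagan and Shamir 2018). To our knowledge, no unconditional threshold is known for methods that can return to a stored dataset whenever they wish.

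We prove such a threshold here. It applies to every procedure with limited memory and a nearly linear number of reads. When the true model is fixed, the number of reads can be anything of smaller order than $d\log d/(\log\log d)^2$, whereas FR uses $d_0d$. Below the threshold, the probability of success tends to zero. With independent predictors, FR finds each relevant predictor that any procedure in this class can find.

The proof starts from the decomposition of a computation into product sets, developed by Borodin, Razborov, and Smolensky (1993), Beame, Jayram, and Saks (2001), Ajtai (2002), and Beame et al. (2003). The last two papers treat the detection of equal or close strings, and tolerate at most a small probability of error. Our problem requires failure on almost all random datasets, as well as an exact constant. We therefore construct a decomposition that covers almost all placements of the relevant predictors, and show that its pieces carry almost no information once the regression noise is taken into account.

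Section 2 defines the model and the procedures, and Section 3 states the results. Section 4 compares the threshold with Wang's simulation, and Section 5 discusses what remains open. The proofs are in the Appendices.

## 2. FAST SCREENING METHODS

### 2.1 The Model and Notations

We observe $n$ independent copies of $(X_1,\ldots,X_d,Y)$, where

$$Y=\sum_{j=1}^d\beta_jX_j+\varepsilon. \tag{2.1}$$

The noise $\varepsilon$ is independent of the predictors and has variance $\sigma^2$. The response and the predictors have mean zero and variance one, and $\boldsymbol\Sigma$ is the covariance matrix of the predictors. The true model is $\mathcal T=\{j:\beta_j\ne0\}=\{j_1,\ldots,j_{d_0}\}$. Let $\boldsymbol\Omega$ be the covariance matrix of $(X_{j_1},\ldots,X_{j_{d_0}},Y)$. The data consist of the response vector $\mathbf y\in\mathbb R^n$ and the columns $\mathbf x_1,\ldots,\mathbf x_d\in\mathbb R^n$. A list $\widehat{\mathcal S}$ is *screening consistent* if $P(\mathcal T\subset\widehat{\mathcal S})\to1$.

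For $j\notin\mathcal S$, the mutual information between $X_j$ and $(Y,X_{\mathcal S})$ in the Gaussian model is

$$I(j\mid\mathcal S)=-\tfrac12\log\operatorname{var}(X_j\mid Y,X_{\mathcal S}).$$

Define

$$I_*=\min_{\mathcal S\subsetneq\mathcal T}\ \max_{j\in\mathcal T\setminus\mathcal S}I(j\mid\mathcal S),\qquad n_*=\frac{\log d}{I_*}. \tag{2.2}$$

The quantity $I_*$ depends only on $\boldsymbol\Omega$.

When $\boldsymbol\Sigma=\mathbf I$, we order the coefficients so that $|\beta_{j_1}|\ge\cdots\ge|\beta_{j_{d_0}}|$. In this case $I(j\mid\mathcal S)$ increases with both $\mathcal S$ and $|\beta_j|$. Hence $I_*=\min_lI_l$, where

$$I_l=I(j_l\mid\{j_1,\ldots,j_{l-1}\})=\frac12\log\Big(1+\frac{\beta_{j_l}^2}{\sigma^2+\sum_{i>l}\beta_{j_i}^2}\Big). \tag{2.3}$$

### 2.2 The Class of Procedures

A *$(k,M)$-procedure* has free access to $\mathbf y$, a clock, and a random seed. Its memory holds $M$ bits and at most $M$ columns, which are stored exactly together with their indices. It starts with an empty memory and makes $kd$ moves. In each move it chooses an index $j$, reads $\mathbf x_j$, updates its bits, and decides which of the columns at hand to keep. Its output $\widehat{\mathcal S}$ is the set of indices stored at the end.

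Every choice is an arbitrary measurable function of the information then available, and may depend on $\boldsymbol\Omega$. Computation is not charged. The number $k$ is only the *average* number of reads per column. Thus the class includes SIS, its iterated versions, sparse coordinate descent with an adaptive order, stochastic search, and hashing schemes, whenever they respect the two budgets.

### 2.3 Two Forward Algorithms

FR starts from $\mathcal S^{(0)}=\emptyset$. It obtains $\mathcal S^{(t)}$ by adding to $\mathcal S^{(t-1)}$ the predictor that gives the smallest residual sum of squares (RSS). Each step takes one scan of the columns, during which FR stores the selected columns and the best candidate so far. We also use the criterion of Chen and Chen (2008),

$$\mathrm{BIC}(\mathcal S)=\log\{\mathrm{RSS}(\mathcal S)/n\}+|\mathcal S|(\log n+2\log d)/n.$$

For correlated predictors we use the following variant, called *branching FR*.

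*Step 1* (Initialization). Start with a list that contains only the empty model.

*Step 2* (Extension). In one scan, find for each listed model $\mathcal S$ the $n^3$ columns outside $\mathcal S$ that have the largest uncentered $R^2$ when regressed on $(\mathbf y,\mathbf x_{\mathcal S})$. Replace $\mathcal S$ by the corresponding $n^3$ extensions.

*Step 3* (Output). After $d_0$ scans, return the union of the listed models.

## 3. THEORETICAL PROPERTIES

### 3.1 The Technical Conditions

Limits are taken as $n\to\infty$, and all parameters other than the stated constants may vary with $n$.

(C1) *Normality.* The vector $(X_1,\ldots,X_d,Y)$ is jointly normal.

(C2) *Eigenvalues.* There are constants $0<\gamma<1\le\tau$ such that $\lambda_{\min}(\boldsymbol\Omega)\ge\gamma$ and $\lambda_{\max}(\boldsymbol\Sigma)\le\tau$.

(C3) *Dimension and budget.* The integer $k$ satisfies $k\ge d_0$ and

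$$d_0^4\,k\log(2k)\log n=o(\log d).$$

Conditions (C1) and (C2) follow from the first two conditions of Wang (2009) when $\sigma^2$ is bounded away from zero. If $d_0$ is fixed and $n\asymp\log d$, then (C3) allows $k=o\{\log d/(\log\log d)^2\}$. If $\log d\asymp n^\xi$ and $d_0\asymp n^{\xi_0}$, it allows $k\asymp n^c$ for $\xi_0<c<\xi-4\xi_0$. A competitor may then read the data more often than FR by a power of $n$. Under (C3), both algorithms of Section 2.3 need memory $d^{o(1)}$.

Let $\mathcal P(\boldsymbol\Omega)$ be the set of models that satisfy (C1) and (C2) with a given $\boldsymbol\Omega$. We assume that it is nonempty. In the *isolated model*, the positions $j_1,\ldots,j_{d_0}$ are drawn uniformly without replacement, and the irrelevant predictors are independent of one another and of $(X_{\mathcal T},Y)$. Given the positions, this model belongs to $\mathcal P(\boldsymbol\Omega)$.

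### 3.2 The Lower Bound

Our main result says that wherever a forward search stalls, every fast procedure stalls.

*Theorem 1.* Assume (C1)–(C3) and the isolated model, and fix $\eta\in(0,1)$. Choose a proper subset of the relevant predictors, and let $\mathcal S$ be their positions. Suppose that

$$n\max_{j\in\mathcal T\setminus\mathcal S}I(j\mid\mathcal S)+\log M\le(1-\eta)\log d. \tag{3.1}$$

Then, uniformly over all $(k,M)$-procedures,

$$P\{\widehat{\mathcal S}\cap(\mathcal T\setminus\mathcal S)\ne\emptyset\}\to0. \tag{3.2}$$

Moreover, suppose that the columns in $\mathcal T\setminus\mathcal S$ are replaced by independent standard normal vectors, with $\mathbf y$ unchanged. Then the law of the final bits and indices changes by $o(1)$ in total variation.

In particular, if (3.1) holds for $\mathcal S=\emptyset$, no such procedure can distinguish the data from pure noise.

The reason for the threshold is as follows. Under (3.1), each missing predictor has many more than $M$ imitators, which are irrelevant columns with the same conditional law given $(\mathbf y,\mathbf x_{\mathcal S})$. The missing predictors differ from their imitators only through their dependence on one another. A short stretch of the computation rarely reads two of them, and little information passes between stretches. Appendix B shows that the dependence is then undetectable, although the order of reading depends on the data.

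### 3.3 The Optimality of FR

*Theorem 2.* Assume (C1)–(C3), and fix $\eta\in(0,1)$.

(a) Let $\boldsymbol\Sigma=\mathbf I$ and $1\le t\le d_0$. Suppose that $nI_l\ge(1+\eta)\log d$ for all $l\le t$. If $t<d_0$, suppose also that $nI_{t+1}\le(1-\eta)\log d$. Then

$$P(\mathcal S^{(t)}=\{j_1,\ldots,j_t\})\to1.$$

If $t=d_0$, stopping FR just before the first increase of BIC returns $\mathcal T$ with probability tending to one.

(b) If $n\ge(1+\eta)n_*$, then branching FR is screening consistent, uniformly over $\mathcal P(\boldsymbol\Omega)$.

Part (a) is the elementary direction. It reflects the analogy between greedy selection and successive decoding noted by Jin and Rao (2008). Combining the two theorems gives the threshold.

*Corollary 1.* Assume (C1)–(C3), fix $\eta\in(0,1)$, and consider $(k,M)$-procedures with $M=d^{o(1)}$.

(a) If $n\ge(1+\eta)n_*$, one such procedure is screening consistent uniformly over $\mathcal P(\boldsymbol\Omega)$. If $n\le(1-\eta)n_*$, every such procedure satisfies

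$$\inf_{P\in\mathcal P(\boldsymbol\Omega)}P(\mathcal T\subset\widehat{\mathcal S})\to0.$$

(b) In the setting of Theorem 2(a), with random positions, FR finds $j_1,\ldots,j_t$ with probability tending to one. For every such procedure, the probability of finding any other relevant predictor tends to zero.

For the negative statements, apply Theorem 1 with $\eta/2$ in place of $\eta$. In (a), take $\mathcal S$ to be a minimizer in (2.2). In (b), take $\mathcal S=\{j_1,\ldots,j_t\}$.

### 3.4 The Gap to Best Subset Selection

Let $\boldsymbol\Sigma=\mathbf I$. Fast procedures are governed by the smallest of the numbers $I_l$. Exhaustive search is governed by their smallest tail average,

$$\bar I=\min_{1\le t\le d_0}\frac{I_t+\cdots+I_{d_0}}{d_0-t+1},\qquad \bar n=\frac{\log d}{\bar I}.$$

For fixed $d_0$, this is the information-theoretic threshold of Jin, Kim, and Rao (2011). We include a short proof of attainability in our setting.

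*Proposition 1.* Assume (C1)–(C3) and $\boldsymbol\Sigma=\mathbf I$, and fix $\eta,c\in(0,1)$.

(a) If $n\ge(1+\eta)\bar n$, the best subset of size $d_0$ is $\mathcal T$ with probability tending to one.

(b) If the nonzero coefficients have equal magnitudes and $n\ge(1+\eta)(1-c)n_*$, then SIS with list size $\lceil d^c\rceil$ is screening consistent.

Part (b) shows that the term $\log M$ in (3.1) is sharp. Part (a) shows that Theorem 1 is a computational limit. Indeed, $\bar n<n_*$ unless $I_{d_0}=I_*$. For equal magnitudes and $R^2=1-\sigma^2$,

$$n_*=\frac{2\log d}{-\log(1-R^2/d_0)},\qquad \bar n=\frac{2d_0\log d}{-\log(1-R^2)}. \tag{3.3}$$

For every $d_0\ge2$, the ratio $n_*/\bar n$ is unbounded as $R^2$ approaches one.

Both budgets are needed. Best subset selection can be run with one read per column if memory is unlimited, or with memory $O(d_0\log d)$ if reads are unlimited.

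## 4. A NUMERICAL ILLUSTRATION

Example 1 of Wang (2009) has independent predictors and $(n,d,d_0)=(200,10000,8)$. Table 1 evaluates (3.3) at these values. The comparison is only indicative, because the formulas are asymptotic and the coefficients in that example are somewhat unequal.

Table 1. The thresholds (3.3), and the exact recovery rates reported by Wang (2009) for FR at $n=200$

| Theoretical $R^2$ | $\bar n$ | $n_*$ | Position of $n$ | FR correctly fitted |
|---|---|---|---|---|
| 30% | 413 | 482 | Below both | 0.0% |
| 60% | 161 | 236 | Between | 2.5% |
| 90% | 64 | 154 | Above both | 97.5% |

FR succeeds in the one setting where $n>n_*$. The middle setting lies in the range where, asymptotically, exhaustive search identifies the model and no fast procedure does.

## 5. CONCLUDING REMARKS

For independent Gaussian predictors, no method with a comparable budget improves on the sample size required by FR, even in the leading constant. For correlated predictors, the same holds for branching FR in the minimax sense.

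Theorem 1 does not cover all polynomial-time algorithms. Its range ends near $d\log d$ reads, which is about where the known techniques for decision problems in this model of computation also end. The factor $d_0^4$ in (C3) is probably not the best possible. Finally, the proof uses the regression noise through the constant $\gamma$, so the noiseless case remains open.

## APPENDIX A: THREE LEMMAS AND THEIR PROOFS

Let $\mu=N(0,\mathbf I_n)$. Let $\mathbf h$ be the vector of orthonormal Hermite polynomials on $\mathbb R^n$ of degree at most $\ell$, with first entry 1. It has at most $(n+1)^\ell$ entries. For a probability density $f$ with respect to $\mu$, put

$$\mathbf G(f)=\int\mathbf h\mathbf h^\top f\,d\mu,\qquad (Uf)(\mathbf w)=\int f(\sqrt{1-\gamma}\,\mathbf w+\sqrt\gamma\,\mathbf z)\,d\mu(\mathbf z).$$

We use two standard facts (Janson 1997). The operator $U$ multiplies a Hermite polynomial of degree $l$ by $(1-\gamma)^{l/2}$. Every polynomial $p$ of degree at most $\ell$ satisfies $\int p^4d\mu\le9^\ell(\int p^2d\mu)^2$. Matrix norms below are operator norms.

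*Lemma 1.* Suppose that $\int f\log f\,d\mu\le D$ with $D\ge1$, and that $\|\mathbf G(f)-\mathbf I\|\le\zeta\le1$. Then

$$\|Uf-1\|_{L^1(\mu)}\le\zeta+5\sqrt{D/(\gamma\ell)}+e^{-\gamma\ell/4}.$$

*Proof.* Write $f=f'+f''$, where $f''=f\,1\{f>e^{\gamma\ell/2}\}$. Since $x\log x\ge-1$, the mass $w=\int f''d\mu$ is at most $\min\{1,4D/(\gamma\ell)\}$. For each unit vector $\mathbf v$, the Cauchy–Schwarz inequality gives

$$\Big|\int\mathbf v^\top\mathbf h\,f''d\mu\Big|\le\{w\,\mathbf v^\top\mathbf G(f)\mathbf v\}^{1/2}\le\sqrt{2w}.$$

Also, $\int\mathbf hf\,d\mu$ is the first column of $\mathbf G(f)$. Hence the part of $f'-1$ of degree at most $\ell$ has $L^2$ norm at most $\zeta+\sqrt{2w}$. The remaining part has norm at most $\|f'\|_2\le e^{\gamma\ell/4}$, and $U$ contracts it by a factor of at most $e^{-\gamma\ell/2}$. Therefore $\|Uf'-1\|_2\le\zeta+\sqrt{2w}+e^{-\gamma\ell/4}$. Adding $\|Uf''\|_1=w$ proves the lemma.

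A *decision tree* reads coordinates one at a time, and uses the values already seen to choose the next coordinate or to stop. If the coordinates are independent with law $\mu$, then the unread ones are still independent with law $\mu$, conditionally on everything the tree has seen.

*Lemma 2.* Let $(\mathbf z_a)$ be finitely many independent vectors with law $\mu$, and let $V$ be a set of at most $2N$ indices. Consider at most $e^\Theta/2$ pairs, each consisting of a decision tree and a fixed set $F\subset V$. Let $\phi$ have mean zero and variance at most $v$ under $\mu$, where $v\ge1$. Then

$$E\max_{\text{pairs}}\Big|\sum_{a\in F,\ a\text{ unread}}\phi(\mathbf z_a)\Big|\le6vN(\Theta/N)^{1/4}.$$

*Proof.* Put $L=(N/\Theta)^{1/4}$. Let $\phi'$ be the centered version of $\phi1\{|\phi|\le L\}$, and let $\phi''=\phi-\phi'$. Condition on what the tree has seen and apply Hoeffding's lemma. Each sum of $\phi'$ then has moment generating function at most $\exp(\lambda^2NL^2)$. The expected maximum of their absolute values is thus at most $2L\sqrt{N\Theta}$. Every sum of $\phi''$ is bounded by $\sum_{a\in V}|\phi''(\mathbf z_a)|$, whose mean is at most $4Nv/L$. Adding the two bounds proves the lemma.

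*Lemma 3.* Assume (C1), (C2), and $d_0=o(n)$.

(a) Let $Z$ be one of the variables in $(X_{\mathcal T},Y)$, and let $\mathcal A,\mathcal B$ be disjoint sets of the others. Put

$$\iota=\tfrac12\log\{\operatorname{var}(Z\mid\mathcal A)/\operatorname{var}(Z\mid\mathcal A,\mathcal B)\},$$

and define $\hat\iota$ likewise from residual sums of squares. Uniformly over these choices, $\sqrt{n\hat\iota}=\sqrt{n\iota}+O_p(\sqrt{d_0})$.

(b) Let $B\sim\mathrm{Beta}(n'/2,p/2)$, where $n'\ge n-d_0-1$ and $p$ is a positive integer. Put $\hat\iota=-\frac12\log B$. If $p=1$, then $P(\hat\iota\ge x)\le e^{-n'x}$. For each fixed $\delta\in(0,1/2)$, all large $n$, and all $p$ and $x\ge0$,

$$P(n\hat\iota\ge x)\le\delta^{-p}e^{-(1-2\delta)x}.$$

*Proof.* (a) The singular values of an $n\times(d_0+1)$ standard normal matrix are all $\sqrt n+O_p(\sqrt{d_0})$ (Davidson and Szarek 2001). The sample second moment matrix therefore satisfies

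$$(1-\zeta)\boldsymbol\Omega\preceq\hat{\boldsymbol\Omega}\preceq(1+\zeta)\boldsymbol\Omega,\qquad\zeta=O_p(\sqrt{d_0/n}). \tag{A.1}$$

These inequalities pass to Schur complements. Hence every partial correlation between two linear combinations changes by $O(\zeta)$. So does the multiple partial correlation $\varrho$ of $Z$ with $\mathcal B$ given $\mathcal A$. Now $\iota=-\frac12\log(1-\varrho^2)$ with $\varrho^2\le1-\gamma$, and $\sqrt\iota$ is a Lipschitz function of $\varrho$ on $[0,\sqrt{1-\gamma/2}]$.

(b) The law $\mathrm{Beta}(n'/2,1/2)$ stochastically dominates $\mathrm{Beta}(n'/2,1)$, which gives the first bound. In general, $B$ is a product of $p$ independent variables with laws $\mathrm{Beta}\{(n'+l)/2,1/2\}$, $0\le l<p$. Thus $n'\hat\iota$ is dominated by a sum of $p$ independent standard exponentials. Apply Chernoff's bound with parameter $1-\delta$.

## APPENDIX B: PROOF OF THEOREM 1

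Relabel the relevant predictors so that $\mathcal T\setminus\mathcal S=\{j_1,\ldots,j_q\}$, and write $J=(j_1,\ldots,j_q)$. Choose integers $u\to\infty$ so slowly that $u^3d_0^4k\log(2k)\log n=o(\log d)$. Set

$$r=ud_0^2k^2,\qquad K=ud_0k,\qquad\ell=\lceil u^3d_0^4k\log(2k)\rceil,$$

$$\Lambda=\frac{d^{1-\eta/2}}M,\qquad\pi=\frac1{2d_0\Lambda},\qquad N=\pi d,\qquad m=\lceil Nr^{-K-1}\rceil.$$

By (3.1), $M\le d^{1-\eta}$. By (C3),

$$r^K,\ 9^\ell,\ (n+1)^\ell=d^{o(1)},\qquad N,\ m=Md^{\eta/2-o(1)},\qquad d_0^3K\log r=o(\ell). \tag{B.1}$$

None of the bounds below depends on the procedure.

*Step 1* (Constructing the imitators). Condition on the seed, on $\mathbf y$, and on the positions and columns in $\mathcal S$. Then

$$\mathbf x_{j_i}=\boldsymbol\theta_i+\sqrt{v_i}\,\mathbf z_{j_i},\qquad v_i=e^{-2I(j_i\mid\mathcal S)},$$

where $\boldsymbol\theta_i$ is the conditional mean. The vectors $\mathbf z_{j_1},\ldots,\mathbf z_{j_q}$ have joint law $\nu=N(0,\boldsymbol\Gamma\otimes\mathbf I_n)$ for a correlation matrix $\boldsymbol\Gamma$. The conditional covariance matrix is a Schur complement of $\boldsymbol\Omega$, and each $v_i\le1$. Hence $\boldsymbol\Gamma\succeq\gamma\mathbf I$.

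Let $\nu_i=N(\boldsymbol\theta_i,v_i\mathbf I_n)$ and $\mathcal G_i=\{d\nu_i/d\mu\le\Lambda\}$. We have

$$\log\frac{d\nu_i}{d\mu}(\mathbf x_{j_i})=nI(j_i\mid\mathcal S)+\tfrac12(\|\mathbf x_{j_i}\|^2-\|\mathbf z_{j_i}\|^2).$$

Unconditionally, the last term has mean zero and variance $n(1-v_i)\le2\log d$. By (3.1) and Chebyshev's inequality,

$$P(\mathbf x_{j_i}\notin\mathcal G_i\text{ for some }i)\le8d_0/(\eta^2\log d)\to0. \tag{B.2}$$

The measure $\mu-\pi\sum_i\nu_i|_{\mathcal G_i}$ is at least $\mu/2$. Let $\mu_0$ be its normalization. At each of the $d'=d-|\mathcal S|$ remaining positions $a$, independently draw three objects:

- a label, equal to each of $1,\ldots,q$ with probability $\pi$, and to 0 otherwise;
- a latent vector $\mathbf z_a\sim\mu$;
- a filler vector with law $\mu_0$.

If the label is $i\ge1$ and $\boldsymbol\theta_i+\sqrt{v_i}\mathbf z_a\in\mathcal G_i$, use this vector as column $a$. Otherwise use the filler. The resulting columns are independent with law $\mu$.

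Let $V_i$ be the set of positions with label $i$, and draw $j_i$ uniformly from $V_i$, independently over $i$. Call this experiment $P_0$. Define $P_1$ in the same way, except that $(\mathbf z_{j_1},\ldots,\mathbf z_{j_q})$ has law $\nu$. By Chebyshev's inequality, with probability tending to one,

$$\big||V_i|/(\pi d')-1\big|\le N^{-1/3}\quad\text{for all }i. \tag{B.3}$$

The definitions are immaterial if some $V_i$ is empty.

The isolated model is obtained, outside the event in (B.2), by drawing $J$ first and forcing the label of $j_i$ to be $i$. The likelihood ratio of the labels and $J$ under this scheme, relative to $P_1$, is

$$\frac{\prod_i|V_i|}{\pi^q\,d'(d'-1)\cdots(d'-q+1)}.$$

On (B.3) it equals $1+o(1)$. The isolated model and $P_1$ are therefore within $o(1)$ in total variation. It remains to compare $P_1$ with $P_0$, and we may assume that $N/2\le|V_i|\le2N$.

*Step 2* (Dividing the computation). Split the moves into $r-1$ consecutive stages of nearly equal length, and append a stage $r$ with no moves. Let each stage begin by rereading the stored columns. Stage $r$ then reads exactly $\widehat{\mathcal S}$, and every stage reads at most $2kd/r$ columns.

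Call the bits and stored indices the *state*. There are at most $Q=d^{2M}$ states. Given its initial state, a stage is a decision tree that returns a final state. Let $\mathbf s=(s_1,\ldots,s_r)$ list the states at the ends of the stages.

Fix a stage and an initial state. Under $P_0$, the number of positions with label $i$ read by this tree is dominated by a binomial variable with mean at most $2kN/r$. By Chernoff's bound, it exceeds $12kN/r$ with probability at most $2^{-12kN/r}$. By (B.1), we can take a union bound over all $qrQ$ choices. Thus, with $P_0$-probability tending to one,

$$\text{each stage reads at most a fraction }\alpha=24k/r\text{ of each }V_i. \tag{B.4}$$

From now on, condition also on the labels and fillers. The conditional probability that (B.4) fails has mean $o(1)$. The stages are now decision trees on $\mathbf z=(\mathbf z_a:a\in\bigcup_iV_i)$. Under $P_0$, these vectors are independent with law $\mu$, and $J$ is independent of them.

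*Step 3* (Grouping positions that are read alike). Let $B(a)$ be the set of stages that read position $a$. Put $B_i=B(j_i)$ and $B_{-i}=\bigcup_{l\ne i}B_l$.

Partition $V_i$ into classes according to the value of $B(a)\setminus B_{-i}$. List each class in increasing order and cut it into consecutive groups of size $m$, with the last group possibly shorter. Let $A_i^+$ be the group containing $j_i$, and put

$$A_i=\{a\in A_i^+:B(a)\cap B_{-i}=\emptyset\}.$$

Call $(\mathbf z,J)$ *regular* if:

(i) the sets $B_i$ are pairwise disjoint, and none contains $r$;

(ii) $|B_i|\le K$ for every $i$;

(iii) $|A_i|\ge m/2$ for every $i$.

At a regular outcome, no $j_i$ belongs to $\widehat{\mathcal S}$. Moreover, for some interval $F_i$ of positions,

$$A_i=\{a\in V_i\cap F_i:B(a)=B_i\}. \tag{B.5}$$

Fix $\mathbf z$ satisfying (B.4). Then (i) fails with probability at most $q^2r\alpha^2+q\alpha$. By Markov's inequality, (ii) fails with probability at most $qr\alpha/K$.

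For (iii), fix also the $j_l$ with $l\ne i$. This determines the groups in $V_i$. Call $a\in V_i$ *shared* if $B(a)\cap B_{-i}\ne\emptyset$. If (i) and (ii) hold but $|A_i|<m/2$, there are two possibilities.

- The position $j_i$ lies in the short group of one of at most $r^K$ classes. This has probability at most $r^Km/|V_i|\le4/r$.
- The position $j_i$ lies in a group more than half of whose members are shared. This has probability at most twice the fraction of shared positions. Averaged over the other $j_l$, that fraction is at most $qr\alpha^2$.

After summing over $i$, all these bounds are $O(1/u)$. Hence

$$P_0(\text{regular})\to1. \tag{B.6}$$

*Step 4* (Conditional independence). Put $A^+=\bigcup_iA_i^+$ and $A=\bigcup_iA_i$. Let $H_l$ be the set of positions in $A^+$ read by at least one stage in $B_l$. To each regular outcome attach the record

$$\omega=\big(\mathbf s,\ (B_i,A_i^+,H_i)_{i\le q}\big).$$

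The record determines $A_i=A_i^+\setminus\bigcup_{l\ne i}H_l$. Let $W=(\omega,\mathbf z_{A^c})$, and give $W$ a separate dummy value on irregular outcomes.

We claim that, for fixed $\omega$ and $\mathbf z_{A^c}$, the outcomes with record $\omega$ form a product set

$$\{\mathbf z_{A_i}\in E_i\text{ and }j_i\in A_i\text{ for all }i\}. \tag{B.7}$$

To see this, run each stage $b$ separately from the recorded state $s_{b-1}$, where $s_0$ is the empty memory. Let $R_0$ be the set of positions read by the stages outside $\bigcup_lB_l$. An outcome has record $\omega$ if and only if $j_i\in A_i$ for every $i$ and the following conditions hold.

(a) Every stage $b\notin\bigcup_lB_l$ ends in state $s_b$ and reads nothing in $A^+$.

(b$_l$) Every stage $b\in B_l$ ends in state $s_b$. The positions of $A^+$ read by these stages form exactly $H_l$. The set $A_l^+$ is one of the groups cut from

$$\{a\in V_l\setminus R_0:a\text{ is read by every stage in }B_l\}.$$

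Here (b$_l$) is required for each $l\le q$. Necessity follows from the definitions. Conversely, the conditions imply by induction on $b$ that the actual states are $\mathbf s$. A position $j_i\in A_i$ is then read by exactly the stages in $B_i$. The displayed sets are thus the classes of the $j_l$, and the record is $\omega$.

The run of a decision tree is unchanged when unread coordinates are altered. Hence (a) depends only on $\mathbf z_{A^c}$, and so does $R_0$ when (a) holds. Since $H_l\cap A\subset A_l$, condition (b$_l$) then depends only on $\mathbf z_{A^c}$ and $\mathbf z_{A_l}$. This proves (B.7).

It follows that, under $P_0$ and given a regular $W$, the vectors $\mathbf z_{j_1},\ldots,\mathbf z_{j_q}$ are independent. Let $f_i$ be the conditional density of $\mathbf z_{j_i}$ with respect to $\mu$. It is the average of the coordinate marginals of the product measure $\mu^{A_i}$ conditioned on $E_i$.

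*Step 5* (The entropy and moments of $f_i$). The number of possible records is at most

$$Q^r(q+1)^r(2eN/m)^{qm}\,2^{q^2m}\le e^{mD/4},\qquad D=Cd_0K\log r,$$

for an absolute constant $C$. Here we used $r\log Q=o(m)$, which follows from (B.1).

Put $p_i=\mu^{A_i}(E_i)$. For each fixed record, integration over $\mathbf z_{A^c}$ shows that the outcomes with $\min_ip_i<e^{-mD/2}$ have $P_0$-probability at most $e^{-mD/2}$. Their total probability is therefore at most $e^{-mD/4}$. Relative entropy is convex, and it is superadditive with respect to a product reference measure. On the remaining regular outcomes we thus have

$$\int f_i\log f_i\,d\mu\le\frac{\log(1/p_i)}{|A_i|}\le D\quad\text{for all }i. \tag{B.8}$$

This bound is not small, so we also control the moments of $f_i$. Let $\phi$ be an entry of $\mathbf h\mathbf h^\top-\mathbf I$. It has mean zero and variance at most $9^\ell$. By (B.5) and inclusion–exclusion,

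$$\sum_{a\in A_i}\phi(\mathbf z_a)=\sum_{B'\subset B_i}(-1)^{|B_i\setminus B'|}\sum_{a\in V_i\cap F_i:\ B(a)\subset B'}\phi(\mathbf z_a). \tag{B.9}$$

For a fixed sequence $\mathbf s$, the stages outside $B'$, run one after another from their recorded states, form a single decision tree. The inner sum in (B.9) is over positions that this tree does not read.

There are at most $Q^r2^rd^2$ choices of $(\mathbf s,B',F_i)$. Lemma 2 therefore applies with $\Theta=Md^{o(1)}$. Since $j_i$ is uniform on $A_i$ given $(W,\mathbf z)$, the entries of $\mathbf G(f_i)-\mathbf I$ are the conditional means of (B.9) given $W$, divided by $|A_i|$. Bounding the norm by the sum of the absolute entries gives

$$E_0\big[\|\mathbf G(f_i)-\mathbf I\|;\ \text{regular}\big]\le(n+1)^{2\ell}\cdot\frac{2^{K+1}}m\cdot6\cdot9^\ell N\Big(\frac\Theta N\Big)^{1/4}=d^{-\eta/8+o(1)}.$$

Combine this with Markov's inequality, (B.6), (B.8), and Lemma 1. There is a set $\mathcal W$ of regular values of $W$, with $P_0(W\in\mathcal W)\to1$, on which

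$$\sum_{i=1}^q\|Uf_i-1\|_1\le d_0\big\{d^{-\eta/16}+5\sqrt{D/(\gamma\ell)}+e^{-\gamma\ell/4}\big\}=o(1). \tag{B.10}$$

The last equality uses $d_0^2D=o(\ell)$, from (B.1).

*Step 6* (Comparing the experiments). The likelihood ratio $dP_1/dP_0$ equals $(d\nu/d\mu^q)(\mathbf z_{j_1},\ldots,\mathbf z_{j_q})$. By Step 4, for regular $W$,

$$E_0\Big(\frac{dP_1}{dP_0}\,\Big|\,W\Big)=\int\prod_{i=1}^qf_i\,d\nu.$$

Since $\boldsymbol\Gamma\succeq\gamma\mathbf I$, a draw from $\nu$ can be written as $(\sqrt{1-\gamma}\,\mathbf w_i+\sqrt\gamma\,\mathbf g_i)_{i\le q}$. Here the $\mathbf w_i$ are jointly normal with marginal law $\mu$, and the $\mathbf g_i$ have law $\mu$ and are independent of one another and of the $\mathbf w_i$. Integrate out the $\mathbf g_i$, and use $\prod_ix_i\ge1-\sum_i(1-x_i)_+$ for nonnegative $x_i$. This gives

$$\int\prod_if_i\,d\nu=E\prod_i(Uf_i)(\mathbf w_i)\ge1-\sum_i\|Uf_i-1\|_1.$$

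By (B.10), the right side is $1-o(1)$ uniformly on $\mathcal W$. Consequently, uniformly over events $\mathcal E$ determined by $W$,

$$P_1(\mathcal E)\ge\{1-o(1)\}\,P_0(\mathcal E\cap\{W\in\mathcal W\})\ge P_0(\mathcal E)-o(1).$$

Taking $\mathcal E$ to be the event of regularity proves (3.2). A regular $W$ determines the final state, so the same inequality proves the statement on total variation. Averaging over the variables conditioned on in Steps 1 and 2 completes the proof.

## APPENDIX C: PROOFS OF THEOREM 2 AND PROPOSITION 1

Every information in (2.2) and (2.3) is at most $\frac12\log(1/\gamma)$. Each hypothesis on $n$ therefore implies $\log d=O(n)$. By (C3), $d_0=o(\log d)$. Thus Lemma 3 applies, its error term is $o_p(\sqrt{\log d})$, and $\mathcal T$ has only $d^{o(1)}$ subsets. The bounds below hold with probability tending to one.

*Proof of Theorem 2(a).* FR maximizes the score

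$$\tfrac n2\log\{\mathrm{RSS}(\mathcal S)/\mathrm{RSS}(\mathcal S\cup\{j\})\}.$$

For $\mathcal S\subset\mathcal T$ and $j\notin\mathcal T$, rotational invariance shows that $\mathrm{RSS}(\mathcal S\cup\{j\})/\mathrm{RSS}(\mathcal S)$ has law $\mathrm{Beta}\{(n-|\mathcal S|-1)/2,1/2\}$. By Lemma 3(b) and a union bound, all these scores are below $(1+\eta/2)\log d$.

Let $\mathcal S\subsetneq\{j_1,\ldots,j_t\}$, and let $l$ be the smallest index with $j_l\notin\mathcal S$. Then $I(j_l\mid\mathcal S)\ge I_l$, while $I(j_i\mid\mathcal S)\le I_{t+1}$ for $i>t$. By Lemma 3(a), the score of $j_l$ exceeds $(1+\eta/2)\log d$, and the scores of the $j_i$ with $i>t$ are below $\log d$. Induction gives $\mathcal S^{(t)}=\{j_1,\ldots,j_t\}$.

Now let $t=d_0$. A step lowers BIC exactly when its score exceeds $\log d+\frac12\log n$. Since $\log n=o(\log d)$, the first $d_0$ steps do so. Moreover,

$$(d_0+1)\frac{\log d}n\le2\sum_lI_l=\log(1/\sigma^2)\le\log(1/\gamma).$$

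By Lemma 3(b), the probability that the next step fails to increase BIC is at most

$$d\exp\Big\{-\Big(1-\frac{d_0+1}n\Big)\Big(\log d+\frac12\log n\Big)\Big\}\le\gamma^{-1}n^{-1/2+o(1)}\to0.$$

*Proof of Theorem 2(b).* Fix $\mathcal S\subsetneq\mathcal T$. Let $R_j^2$ and $\hat R_j^2$ be the population and sample $R^2$ of predictor $j$ on $(Y,X_{\mathcal S})$. Use the score $-\frac n2\log(1-\hat R_j^2)$. By Lemma 3(a), some $j\in\mathcal T\setminus\mathcal S$ has score above $(1+\eta/2)\log d$.

Every variable $Z$ of unit variance satisfies $\sum_j\operatorname{cov}(X_j,Z)^2\le\tau$. Summing over an orthonormal basis for the span of $(Y,X_{\mathcal S})$ gives $\sum_jR_j^2\le\tau d_0$. Thus at most $\tau d_0n^2<n^3$ predictors have $R_j^2>n^{-2}$.

Consider any other predictor $j$. Given $(\mathbf y,\mathbf x_{\mathcal S})$, a multiple of its column has law $N(\boldsymbol\theta,\mathbf I_n)$. By (A.1), $\|\boldsymbol\theta\|\le1$ simultaneously for all such $j$ and $\mathcal S$. Hölder's inequality bounds the probability of any set $\mathcal E$ under this law by $e^{1/(2\delta)}\mu(\mathcal E)^{1-\delta}$.

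The score is scale invariant, and under $\mu$ it satisfies Lemma 3(b) with $p=|\mathcal S|+1$. The probability that any of these scores reaches $(1+\eta/2)\log d$ is therefore at most

$$2^{d_0}d\,e^{1/(2\delta)}\big\{\delta^{-d_0}d^{-(1-2\delta)(1+\eta/2)}\big\}^{1-\delta}+o(1).$$

This tends to zero for small fixed $\delta$. Hence every listed proper subset of $\mathcal T$ is extended by a relevant predictor, and $\mathcal T$ is listed after $d_0$ scans. All bounds are uniform over $\mathcal P(\boldsymbol\Omega)$.

*Proof of Proposition 1.* (a) A competitor of $\mathcal T$ has the form $\mathcal S\cup\mathcal F$, where $\mathcal S\subsetneq\mathcal T$ and $\mathcal F$ consists of $p=d_0-|\mathcal S|$ irrelevant predictors. By telescoping (2.3),

$$\tfrac12\log\{\operatorname{var}(Y\mid X_{\mathcal S})/\sigma^2\}\ge p\bar I.$$

Lemma 3(a) then gives, for all $\mathcal S$,

$$\tfrac n2\log\{\mathrm{RSS}(\mathcal S)/\mathrm{RSS}(\mathcal T)\}>(1+\eta/2)p\log d.$$

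The ratio $\mathrm{RSS}(\mathcal S\cup\mathcal F)/\mathrm{RSS}(\mathcal S)$ has law $\mathrm{Beta}\{(n-d_0)/2,p/2\}$. By Lemma 3(b), the probability that some competitor reaches the same level is at most

$$\sum_{p\ge1}\big\{d_0d\,\delta^{-1}d^{-(1-2\delta)(1+\eta/2)}\big\}^p,$$

which tends to zero for small fixed $\delta$.

(b) With equal magnitudes, $I(j\mid\emptyset)=I_*$ for every $j\in\mathcal T$. By Lemma 3(a), all their marginal scores exceed $(1+\eta/2)(1-c)\log d$. By Lemma 3(b), the expected number of irrelevant predictors above this level is $o(d^c)$. Markov's inequality completes the proof.
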